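# A Splitting Newton Method for Nonnegative Inverse Eigenvalue Problems with Partial Eigendata

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the construction of an $n$-by-$n$ nonnegative matrix, symmetric or not, from $p$ eigenpairs with linearly independent eigenvectors. Lower bounds and prescribed entries are allowed. Bai, Serra-Capizzano and Zhao proved that a Newton-type method converges quadratically under a nonsingularity assumption. We show that, for the basic nonsymmetric problem, this assumption fails at every solution when $n>2p$. We then propose a randomized Newton-type method that splits the problem into small independent problems whose solutions combine exactly. In exact arithmetic, on every instance, it terminates with a solution or a proof that none exists, and its Newton iteration reduces an error parameter globally and quadratically.

Our main result concerns the total cost. Suppose that some solution exceeds the bounds at all free positions by amounts within a ratio $\kappa$, and that the pattern of prescribed entries satisfies a stability condition with constant $\gamma$, where $\gamma=1$ if no entry is prescribed. Then, with high probability, an exact solution is found in $n\cdot\mathrm{poly}(p,\kappa,\gamma,\log n)$ operations, although the number of unknowns may be of order $n^2$. For an arbitrary solvable instance, a similar bound holds if an entrywise backward error is allowed, with $\kappa$ replaced by the inverse of the relative error.

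**Keywords.** Nonnegative matrix, inverse eigenvalue problem, Newton's method, Lewis weights, randomized algorithm.

**AMS subject classifications.** 49M15, 65F18, 68W20, 90C51

## 1 Introduction

Inverse eigenvalue problems ask for a structured matrix with given spectral data. They occur in vibration analysis, control and model updating [7]. For nonnegative matrices with a prescribed full spectrum, numerical methods include alternating projections [14] and Riemannian Newton methods [23]. In measurements, however, one usually obtains only a few eigenvalues together with their eigenvectors.

Let $X\in\mathbb R^{n\times p}$, with $n\ge2$ and full column rank, and $\Lambda\in\mathbb R^{p\times p}$ hold these data in real form. Let $\mathbb M$ be the space of all real $n$-by-$n$ matrices or the space of symmetric ones. Let $L\in\mathbb M$ be nonnegative, and let $\mathcal I$ be a set of positions, closed under transposition in the symmetric case. We treat the following problem.

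**NIEP.** Find $A\in\mathbb M$ such that $AX=X\Lambda$, $A\ge L$, and $A_{ij}=L_{ij}$ for all $(i,j)\in\mathcal I$.

This includes the variants considered by Bai, Serra-Capizzano and Zhao [4]. They applied a modified Newton method of Yamashita and Fukushima [20] to a complementarity reformulation. Their main theorem [4, Theorem 3.28] gives quadratic convergence if the B-subdifferential is nonsingular at an accumulation point. It does not bound the number of iterations or the work.

The NIEP is also a linear feasibility problem, so interior-point theory provides quadratic and finite convergence without nonsingularity [21, 22]. What remains is the cost. Unless most entries are prescribed, there are on the order of $n^2$ unknowns. For fixed $p$, the solver of [6], applied row by row, treats the nonsymmetric problem to high accuracy in $\tilde O(n^2)$ operations. The solver of [10] treats the symmetric problem in $\tilde O(n^{5/2})$ operations. Recent preprints [24, 25] give further bounds for general linear programs, but any solver that reads all the unknowns needs order $n^2$ operations.

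In the nonsymmetric problem without prescribed entries, each row is a membership query for one fixed cone. There, geometric data structures [11] give subquadratic time for fixed $p$, and $\ell_1$ sampling [8, 16] reduces the number of generators when the queries lie well inside the cone. Symmetry couples the rows, and we know of no earlier subquadratic bound for the symmetric problem with general $p$. Sparse graphs with prescribed Laplacian eigenpairs are studied from a geometric viewpoint in [3].

In this paper we give one method for all variants. It terminates correctly on every instance (Theorem 3.9). On instances that are regular with constants $\kappa$ and $\gamma$ (Definition 2.2), it finds an exact solution in $n\cdot\mathrm{poly}(p,\kappa,\gamma,\log n)$ operations with high probability (Theorem 3.12). For fixed $p,\kappa,\gamma$, this means $O(\log n\log\log n)$ parallel Newton iterations and $O(n\log^3n\log\log n)$ operations. The input has $np$ entries, so the dependence on $n$ is optimal up to logarithmic factors. The bounds involve no eigenvalue gap and no condition number or incoherence of $X$.

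Several ingredients are known.

- The inner iteration is the predictor-corrector method of Mizuno, Todd and Ye [12] in homogeneous form [19], with the termination test of Ye [21].
- Splitting rows according to their Lewis weights is a standard device in $\ell_1$ embeddings [8, 16].
- Random partitioning has been used to solve allocation problems approximately [13].
- Lemma 3.3 uses the rounding argument of Beck and Fiala [5].
- The proof of Lemma 3.10 is modeled on Anselone's analysis of Nyström's method [2].

The new point is that the NIEP, including its symmetric and constrained forms, decomposes *exactly* into independent problems whose order is logarithmic in $n$ for fixed $p,\kappa,\gamma$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest modulus of an entry. For a family $r=(r_1,\dots,r_n)$ in $\mathbb R^p$, we put $\|r\|_\infty=\max_i\|r_i\|$. The symbols $e$, $e_a$ and $\circ$ denote the vector of ones, a coordinate vector and the entrywise product. Operations are counted in exact real arithmetic with elementary functions. Rounding to an integer, drawing a random integer and testing membership in $\mathcal I$ have unit cost.

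Section 2 discusses regularity. Section 3 presents and analyzes the method. Section 4 treats backward errors and the dependence on $\kappa$, and Section 5 states the limitations of the results.

## 2 Solvability and Regularity

In this section we examine the hypothesis of [4] and introduce the one used for our cost bound.

For the nonsymmetric problem with $L=0$ and $\mathcal I=\emptyset$, the method of [4] uses $Y=A^T$, $K=X^T$, and
$$F(Y)=K^T\big(KY-(X\Lambda)^T\big),\qquad \Phi_{ij}(Y)=\big(Y_{ij}^2+F_{ij}(Y)^2\big)^{1/2}-Y_{ij}-F_{ij}(Y).$$
The B-subdifferential $\partial_B\Phi(\bar Y)$ is the set of limits of Jacobians of $\Phi$ at points tending to $\bar Y$.

**Proposition 2.1** *If $n>2p$ and $\bar Y^T$ solves this problem, then $\partial_B\Phi(\bar Y)$ has a singular element.*

**Proof:** There is a vector $d\in\ker K$ that equals $1$ on a set $J$ of $n-p$ indices. Choose matrices $Y^k=\bar Y+k^{-1}de_1^T+O(k^{-2})$ without zero entries. The Jacobian at $Y^k$ has the form $H\mapsto S^k\circ H+T^k\circ(K^TKH)$, where $S^k,T^k$ are bounded and
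$$S^k_{ij}=Y^k_{ij}\big((Y_{ij}^k)^2+F_{ij}(Y^k)^2\big)^{-1/2}-1 .$$
We have $F(Y^k)=O(k^{-2})$, and $Y^k_{i1}\ge1/(2k)$ for $i\in J$ and large $k$. Hence $S^k_{i1}\to0$ for $i\in J$. Since $|J|>p$, some nonzero $v\in\ker K$ is supported on $J$. Every subsequential limit of the Jacobians annihilates $ve_1^T$. $\square$

Thus [4, Theorem 3.28] applies to no solvable instance of this problem with $n>2p$.

Put $Z=A-L$ and $B=X\Lambda-LX$, and let $\mathbb M_0$ consist of the matrices in $\mathbb M$ that vanish on $\mathcal I$. Positions outside $\mathcal I$ are called free. The NIEP becomes
$$ZX=B,\qquad Z\in\mathbb M_0,\qquad Z\ge0. \tag{1}$$
We regard $B$ as input. Forming it takes $O(np^2)$ operations plus $O(p)$ for each nonzero entry of $L$. The output is the list of nonzero entries of $Z$. In the symmetric case, (1) can be solvable only if $X^TB$ is symmetric.

**Definition 2.2** *Let $\kappa,\gamma\ge1$. Problem (1) is $(\kappa,\gamma)$-regular if the following conditions hold.*

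(R1) *There are a solution $\hat Z$ and a number $\mu>0$ with $\mu\le\hat Z_{ij}\le\kappa\mu$ at all free positions.*

(R2) *For each $E\in\mathbb M$ there is $F\in\mathbb M_0$ with $FX=EX$ and $\|F\|_{\max}\le\gamma\|E\|_{\max}$.*

If $\mathcal I=\emptyset$, then (R2) holds with $\gamma=1$. In general, consider the cone $\{ZX:Z\in\mathbb M_0,\ Z\ge0\}$. Condition (R1) holds for some $\kappa$ exactly when $B$ lies in its relative interior. Condition (R2) holds for some $\gamma$ exactly when it spans $\{EX:E\in\mathbb M\}$. So the regular instances are those that remain solvable when $B$ is replaced by $B+EX$, for all sufficiently small $E\in\mathbb M$.

**Example 2.3** Let $\theta_i=2\pi i/n$ and $\hat A_{ij}=5/(13-12\cos(\theta_i-\theta_j))$. Prescribe the eigenpairs of $\hat A$ with eigenvectors $e$, $(\cos\theta_i)$ and $(\sin\theta_i)$. The instance is $(25,1)$-regular for every $n\ge3$. The solution of $AX=X\Lambda$ of least Frobenius norm has entries $1+\frac43\cos(\theta_i-\theta_j)+o(1)$, so it is not nonnegative for large $n$.

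## 3 The Nonnegative Inverse Eigenvalue Problem with Partial Eigendata

In this section we first describe how (1) can be assembled from smaller problems. We then state the method and prove its convergence and cost bounds. We assume $B\ne0$, since otherwise $Z=0$ is a solution.

### 3.1 Preliminaries

Throughout, $\nu:=3p$.

**Lemma 3.1** *In $O(np^2\log\log(4n))$ operations one can compute positive weights $w_i$ and a nonsingular $T\in\mathbb R^{p\times p}$ such that, with the rows of $XT$ written as $w_i\xi_i^T$,*
$$\sum_iw_i=1,\qquad \sum_iw_i\xi_i\xi_i^T=I,\qquad \|\xi_i\|^2\le\nu. \tag{2}$$

**Proof:** Let $x_i^T$ be the rows of $X$, and put $C(v)=\sum_ix_ix_i^T/v_i$. We use the following result of Cohen and Peng [8, Lemmas 3.2 and 3.5, Corollary 3.4]. On the nonzero rows, the map $v_i\mapsto(x_i^TC(v)^{-1}x_i)^{1/2}$ has a unique positive fixed point $\bar v$, the vector of $\ell_1$ Lewis weights. Moreover, $O(\log\log(4n))$ iterations from $e$ give a vector $v$ within a factor $1.1$ of $\bar v$ in each entry. Each iteration costs $O(np^2)$ operations.

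Taking a trace gives $\sum_i\bar v_i=p$. Set $v_i=1/n$ on the zero rows, so that $s:=\sum_iv_i\le2.1p$. Let $w=v/s$, and choose $T$ with $T^TC(w)T=I$. For each nonzero row,
$$\|\xi_i\|^2=s\,x_i^TC(v)^{-1}x_i/v_i^2\le1.1^3s\le3p.\qquad\square$$

Let $b_i^T$ be the rows of $BT$, and put $\sigma=\|b\|_\infty>0$. For $\omega\in\mathbb R^n_+$ and $Y\in\mathbb R^{n\times n}$, define
$$(\mathcal A_\omega Y)_i=\sum_j\omega_jY_{ij}\xi_j\in\mathbb R^p,\qquad M_\omega=\sum_j\omega_j\xi_j\xi_j^T.$$
Then $ZX=B$ is equivalent to $\mathcal A_wZ=b$.

In the symmetric case, we call a family $r$ *$\omega$-balanced* if $\sum_i\omega_i\xi_ir_i^T$ is symmetric. In the nonsymmetric case, every family is called $\omega$-balanced. In both cases, $\mathcal A_\omega Y$ is $\omega$-balanced for all $Y\in\mathbb M$. In the symmetric case, $b$ is $w$-balanced exactly when $X^TB$ is symmetric.

For $\omega\ge0$ with support $S$, the *block problem* is as follows.

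**P($\omega$).** Find $Y\in\mathbb M_0$, $Y\ge0$, vanishing outside $S\times S$, with $(\mathcal A_\omega Y)_i=b_i$ for $i\in S$.

Problem P($w$) is (1) itself.

**Lemma 3.2** *Let $w=\sum_\ell c_\ell\omega^\ell$ with $c_\ell>0$ and $\omega^\ell\ge0$. Let $Y^\ell\in\mathbb M_0$ be nonnegative, and put*
$$Z_{ij}=\frac1{w_iw_j}\sum_\ell c_\ell\,\omega^\ell_i\omega^\ell_j\,Y^\ell_{ij}. \tag{3}$$
*Then $Z\in\mathbb M_0$ and $Z\ge0$. Moreover, $(\mathcal A_wZ)_i$ is a convex combination of the vectors $(\mathcal A_{\omega^\ell}Y^\ell)_i$ with $\omega_i^\ell>0$. In particular, if each $Y^\ell$ solves* P($\omega^\ell$)*, then $Z$ solves (1).*

**Proof:** The first two properties are immediate. We have $(\mathcal A_wZ)_i=\sum_\ell(c_\ell\omega^\ell_i/w_i)(\mathcal A_{\omega^\ell}Y^\ell)_i$, and the coefficients sum to one. $\square$

In the symmetric case, P($\omega$) can be solvable only if $b$ is $\omega$-balanced. Random weights generally violate this condition. The next lemma restores it exactly.

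**Lemma 3.3** *Consider the symmetric case, with $b$ being $w$-balanced. Let $w=q^{-1}\sum_{g=1}^q\zeta^g$, where $\zeta^g\ge0$ and $q>3p^2$. Then $w=\sum_\ell c_\ell\omega^\ell$ with at most $2q/p^2$ terms and $c_\ell>0$, where each $\omega^\ell$ is a convex combination of at most $3p^2$ of the $\zeta^g$ and $b$ is $\omega^\ell$-balanced. Given the matrices $\Omega_g=\sum_i\zeta^g_i(\xi_ib_i^T-b_i\xi_i^T)$, the coefficients can be found in $O(qp^6\log q)$ operations.*

**Proof:** Put $d=p^2$. Let $\pi\in\mathbb R^q_+$ satisfy $\sum_g\pi_g\Omega_g=0$ and have $k>3d$ nonzero entries. On its support, consider the system
$$\sum_g\theta_g\pi_g\Omega_g=0,\qquad\sum_g\theta_g=k/2,\qquad0\le\theta_g\le1 .$$
The $\Omega_g$ are skew-symmetric, so there are at most $d$ scalar equations. Start from $\theta_g=1/2$. While more than $d$ coordinates are fractional, choose $d+1$ of them. Move along a nonzero solution of the homogeneous equations supported on these coordinates until one of them reaches $0$ or $1$. This takes $O(kd^3)$ operations in total.

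At the end, at most $d$ coordinates are fractional, at most $k/2$ equal $1$, and at most $k/2$ equal $0$. Hence $\theta\circ\pi$ and $(e-\theta)\circ\pi$ each have at most $k/2+d$ nonzero entries. Both satisfy the same balance equation as $\pi$.

Apply this splitting recursively to $\pi=e/q$, stopping when a support has size at most $3d$. At depth $j$, the supports have size at most $2d+q/2^j$. So the depth is at most $\lceil\log_2(q/d)\rceil$, there are at most $2q/d$ leaves, and each depth costs $O(qd^3)$ operations. For a leaf $\pi^\ell$, put $c_\ell=e^T\pi^\ell$ and $\omega^\ell=c_\ell^{-1}\sum_g\pi^\ell_g\zeta^g$. $\square$

We also need a bounded right inverse of $\mathcal A_\omega$.

**Lemma 3.4** *Suppose that $e^T\omega\le2$ and $\|M_\omega-I\|\le1/2$, and let $r$ be $\omega$-balanced. Then there is $G\in\mathbb M$ with $\mathcal A_\omega G=r$ and $\|G\|_{\max}\le10\nu\|r\|_\infty$. In the symmetric case, one can take $G_{ij}=u_i^T\xi_j+u_j^T\xi_i$ with*
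$$\|u_i\|\le5\sqrt\nu\,\|r\|_\infty,\qquad\sum_i\omega_i\|u_i\|\le8\|r\|_\infty. \tag{4}$$

**Proof:** Write $M=M_\omega$, and scale $r$ so that $\|r\|_\infty\le1$. In the nonsymmetric case, take $G_{ij}=r_i^TM^{-1}\xi_j$.

In the symmetric case, let $R=\sum_j\omega_j\xi_jr_j^T=R^T$ and
$$u_i=M^{-1}r_i-\tfrac12M^{-1}RM^{-1}\xi_i .$$
Then $\sum_j\omega_j\xi_ju_j^T=\frac12RM^{-1}$, so $(\mathcal A_\omega G)_i=Mu_i+\frac12RM^{-1}\xi_i=r_i$. Also $\|R\|_F\le\|M\|^{1/2}(e^T\omega)^{1/2}\le\sqrt3$. Therefore $\|u_i\|\le2+2\sqrt{3\nu}\le5\sqrt\nu$, and
$$\Big(\sum_i\omega_i\|u_i\|^2\Big)^{1/2}\le2\sqrt2+\tfrac12\|M^{-1}RM^{-1/2}\|_F\le2\sqrt2+\sqrt6 .$$
The Cauchy–Schwarz inequality completes (4), and the bound on $G$ follows from (2). $\square$

**Remark 3.5** If $\sum_{j:(i,j)\in\mathcal I}w_j\le1/(20\nu^{3/2})$ for every $i$, then (R2) holds with $\gamma=2$. Indeed, by Lemma 3.4, the part of $E$ on $\mathcal I$ has the same image under $\mathcal A_w$ as a matrix in $\mathbb M$ of max norm at most $\|E\|_{\max}/2$. Repeating this replacement gives a geometric series.

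### 3.2 A Splitting Newton-Type Method

Let $y$ list the free entries of $Y$ in $S\times S$, using one triangle in the symmetric case. Define the subspace
$$\mathcal L(\omega)=\{(y,\tau):(\mathcal A_\omega Y)_i=\tau b_i/\sigma\ \text{ for } i\in S\}\subseteq\mathbb R^N,\qquad N\le|S|^2+1 .$$
A nonnegative vector $(y,\tau)\in\mathcal L(\omega)$ with $\tau>0$ gives the solution $\sigma Y/\tau$ of P($\omega$). A nonnegative vector in $\mathcal L(\omega)^\perp$ with positive last entry proves that no solution exists. The following iteration looks for one of the two by applying Newton's method to $z\circ s=te$ as $t\downarrow0$.

**Algorithm 3.6 (Newton iteration for a subspace $\mathcal L\subseteq\mathbb R^N$)**

**Step 0.** Set $z=s=e$, $t=1$ and $k=0$.

**Step 1.** Let $\mathcal P=\{i:z_i\ge s_i\}$. Let $\bar z$ be the orthogonal projection of $z$ onto the vectors in $\mathcal L$ that vanish outside $\mathcal P$. Let $\bar s$ be the orthogonal projection of $s$ onto the vectors in $\mathcal L^\perp$ that vanish on $\mathcal P$. If $\bar z\ge0$ and $\bar z_N>0$, return $\bar z$. If $\bar s\ge0$ and $\bar s_N>0$, return $\bar s$.

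**Step 2.** Solve
$$z+\Delta z\in\mathcal L,\qquad s+\Delta s\in\mathcal L^\perp,\qquad s\circ\Delta z+z\circ\Delta s=-z\circ s .$$
Put $\beta=\max\{\|\Delta z\circ\Delta s\|/t,\ t/2\}$ and $\alpha=2/(1+\sqrt{1+16\beta})$. Replace $(z,s,t)$ by $(z+\alpha\Delta z,\ s+\alpha\Delta s,\ (1-\alpha)t)$.

**Step 3.** Solve
$$\Delta z\in\mathcal L,\qquad\Delta s\in\mathcal L^\perp,\qquad s\circ\Delta z+z\circ\Delta s=te-z\circ s .$$
Replace $(z,s)$ by $(z+\Delta z,\ s+\Delta s)$, increase $k$ by one, and go to Step 1.

If $|S|\le h$, then $\mathcal L(\omega)$ is the kernel of a matrix with at most $ph$ rows. All its columns except the last have at most $2p$ nonzero entries. The steps above reduce to normal equations of order at most $ph$, so one iteration costs $O(p^3h^3)$ operations.

**Algorithm 3.7 (A Splitting Newton Method for the NIEP)**

**Step 0.** In the symmetric case, if $X^TB$ is not symmetric, report that no solution exists. Otherwise compute $w,\xi,b$ and set $m=1$.

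**Step 1.** Put $h=4m$ in the nonsymmetric case and $h=12p^2m$ in the symmetric case. If $h\ge n$, apply Algorithm 3.6 to $\mathcal L(w)$ and return its answer.

**Step 2.** Replace each index $i$ by $\lceil nw_i\rceil$ copies of weight $w_i/\lceil nw_i\rceil$. Assign the copies independently and uniformly to $q=\lceil n/m\rceil$ groups. Let $\zeta^g_i$ be $q$ times the total weight of the copies of $i$ in group $g$. If a group has more than $4m$ copies, go to Step 5.

**Step 3.** In the nonsymmetric case, put $\omega^g=\zeta^g$ and $c_g=1/q$. In the symmetric case, obtain $\omega^\ell$ and $c_\ell$ from Lemma 3.3. Discard zero vectors $\omega^\ell$.

**Step 4.** Apply Algorithm 3.6 to each $\mathcal L(\omega^\ell)$, allowing $k\le\lceil4\sqrt N\log(2Nm)\rceil$. If every block problem is solved, return the matrix (3).

**Step 5.** Replace $m$ by $2m$ and go to Step 1.

We call each value of $m$ a level. There are at most $2n$ copies, and $q\le2n/m$. Hence Step 4 treats at most $48n/h$ blocks, each with at most $h$ indices. The algorithm does not need to know $\kappa$ or $\gamma$.

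### 3.3 Convergence Analysis

The following properties of Algorithm 3.6 are classical in substance [12, 19, 21, 22]. We prove them in the form needed here. We use two known facts about a subspace $\mathcal L\subseteq\mathbb R^N$.

- There are nonnegative vectors $z^*\in\mathcal L$ and $s^*\in\mathcal L^\perp$ with $z^*+s^*>0$ [18].
- The projections onto $W\mathcal L^\perp$ along $\mathcal L$ are uniformly bounded as $W$ ranges over the positive diagonal matrices [15].

**Proposition 3.8** *Let $(z^k,s^k,t_k)$ be generated by Algorithm 3.6 with Step 1 omitted.*

(a) *The sequence is well defined, and there is a constant $C$ depending only on $\mathcal L$ such that, for all $k$,*
$$t_{k+1}\le\min\Big\{\Big(1-\frac1{2\sqrt N}\Big)t_k,\ Ct_k^2\Big\}. \tag{5}$$

(b) *The test in Step 1 succeeds for all sufficiently large $k$.*

(c) *Suppose that $\mathcal L$ contains a positive vector whose largest entry is at most $H$ times its smallest. Then the test returns $\bar z$ for every $k\ge4\sqrt N\log(2NH)$.*

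**Proof:** We show by induction that
$$z,s>0,\quad z-te\in\mathcal L,\quad s-te\in\mathcal L^\perp,\quad z^Ts=Nt,\quad\|z\circ s-te\|\le t/4. \tag{6}$$
Put $D=\operatorname{diag}(z_i/s_i)^{1/2}$. The spaces $D^{-1}\mathcal L$ and $D\mathcal L^\perp$ are orthogonal complements, so both linear systems have unique solutions.

In Step 2,
$$0=(z+\Delta z)^T(s+\Delta s)=\Delta z^T\Delta s,\qquad D^{-1}\Delta z+D\Delta s=-(z\circ s)^{1/2}.$$
Hence $\|\Delta z\circ\Delta s\|\le\|D^{-1}\Delta z\|\|D\Delta s\|\le Nt/2$. It follows that $\beta\le N/2$ and $1/(2\sqrt N)\le\alpha<1$. Since $4\beta\alpha^2=1-\alpha$, for $0\le a\le\alpha$ we have
$$\|(z+a\Delta z)\circ(s+a\Delta s)-(1-a)te\|\le(1-a)t/4+a^2\beta t\le(1-a)t/2 .$$
Positivity is therefore preserved, and after Step 2 the relations (6) hold with $t/2$ in place of $t/4$.

In Step 3, with $D$ updated, we again have $\Delta z^T\Delta s=0$, and
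$$\|\Delta z\circ\Delta s\|\le\tfrac12\big\|(z\circ s)^{-1/2}\circ(te-z\circ s)\big\|^2\le t/4 .$$
For $0\le a\le1$, the product $(z+a\Delta z)\circ(s+a\Delta s)$ is thus within $(1-a)t/2+a^2t/4<t$ of $te$. This proves (6) and the first bound in (5).

In Step 2 we also have $\Delta z+te\in\mathcal L$ and $\Delta z=-D^2(s+\Delta s)\in D^2\mathcal L^\perp$. So $\Delta z$ is the projection of $-te$ onto $D^2\mathcal L^\perp$ along $\mathcal L$, and $\|\Delta z\|=O(t)$. The same argument for $\mathcal L^\perp$ gives $\|\Delta s\|=O(t)$. Now $t_{k+1}\le4\beta t_k=O(t_k^2)$, which proves (a).

For any nonnegative $z^*\in\mathcal L$, (6) gives $s^Tz^*=t\,e^Tz^*$. Consequently,
$$s_i\le t\,\frac{e^Tz^*}{z_i^*},\qquad z_i\ge\frac{3z^*_i}{4e^Tz^*}\qquad\text{whenever }z_i^*>0. \tag{7}$$
The same holds with the roles of $z$ and $s$ exchanged. Take $z^*$ and $s^*$ with $z^*+s^*>0$. Their supports partition the indices, so $\mathcal P$ is the support of $z^*$ once $t$ is small. The distance of $z$ from $\mathcal L$ and the entries of $z$ outside $\mathcal P$ are $O(t)$. Hence $\|z-\bar z\|=O(t)$, and likewise $\|s-\bar s\|=O(t)$. By (7), for small $t$, the vector $\bar z$ is positive on $\mathcal P$ and $\bar s$ is positive outside $\mathcal P$. This proves (b).

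In (c), we have $t_k\le(2NH)^{-2}$. By (7), $s_i\le1/(4NH)$ and $z_i\ge3/(4NH)$ for every $i$. So $\mathcal P$ contains all indices, and $\|z-\bar z\|\le t\sqrt N\le1/(4NH)$. Thus $\bar z>0$. $\square$

**Theorem 3.9** *On every instance of the NIEP, and for every outcome of the random choices, Algorithm 3.7 terminates. It returns an exact solution or correctly reports that none exists. Every call of Algorithm 3.6 satisfies (5). If the problem* P($\omega$) *of that call is solvable and $z^k=(y^k,\tau_k)$, then the nonnegative matrices $\sigma Y^k/\tau_k$ are at distance $O(t_k)$ from its solution set.*

**Proof:** Each level with $h<n$ is finite, and its output is correct by Lemma 3.2. If none of these levels succeeds, Proposition 3.8(b) applies to $\mathcal L(w)$.

If P($\omega$) is solvable, then $\tau_k$ is bounded away from zero by (7). Since $z^k-t_ke\in\mathcal L(\omega)$, the residual of $\sigma Y^k/\tau_k$ is $O(t_k)$. By Hoffman's bound [9], the distance to a fixed nonempty polyhedron is at most a constant times the constraint violation. $\square$

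### 3.4 Complexity on Regular Instances

Let $\mathcal F$ be a finite family of $n$-by-$n$ matrices. We say that $\omega\ge0$ is *$\varepsilon$-accurate for $\mathcal F$* if
$$|e^T\omega-1|\le\varepsilon,\qquad\|M_\omega-I\|\le\varepsilon\nu,\qquad\|(\mathcal A_\omega-\mathcal A_w)F\|_\infty\le\varepsilon\sqrt\nu\,\|F\|_{\max}\quad(F\in\mathcal F). \tag{8}$$
These vectors form a convex set that contains $w$. Define
$$\Theta=\begin{cases}2\gamma\nu&\text{in the nonsymmetric case},\\10\nu&\text{in the symmetric case with }\mathcal I=\emptyset,\\50\gamma^2\nu^2&\text{in the symmetric case with }\mathcal I\ne\emptyset.\end{cases}$$

The next lemma is the central step. It shows that finitely many approximate quadrature conditions imply the exact solvability of a block.

**Lemma 3.10** *Let (1) be $(\kappa,\gamma)$-regular, and put $\varepsilon=1/(2\kappa\sqrt\nu\,\Theta)$. There is a family $\mathcal F$ of at most $1+p+np$ matrices, determined by the instance and $w$, with the following property. If $\omega$ is $\varepsilon$-accurate for $\mathcal F$ and $b$ is $\omega$-balanced, then $\mathcal L(\omega)$ contains a positive vector whose largest entry is at most $8\kappa\Theta$ times its smallest.*

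**Proof:** The family consists of $\hat Z$ and the matrices added below. Since $\varepsilon\nu\le1/2$, Lemma 3.4 applies to $\omega$. We first prove the following claim.

*Claim. Every $\omega$-balanced $r$ equals $\mathcal A_\omega F$ for some $F\in\mathbb M_0$ with $\|F\|_{\max}\le\Theta\|r\|_\infty$.*

In the symmetric case with $\mathcal I=\emptyset$, this is Lemma 3.4. In the other cases, it is enough to find $F\in\mathbb M_0$ with
$$\|F\|_{\max}\le\tfrac12\Theta\|r\|_\infty,\qquad\|\mathcal A_\omega F-r\|_\infty\le\tfrac12\varepsilon\sqrt\nu\,\Theta\|r\|_\infty. \tag{9}$$
Indeed, the new residual is again $\omega$-balanced and has at most half the norm of $r$. The successive corrections therefore sum to the required matrix.

Superscripts $a=1,\dots,p$ denote coordinates. Fix $i$ and $a$. Apply (R2) to the matrix whose $i$th row is $(\xi^a_j)_j$ and whose other entries are zero, except for those forced by symmetry. Keep the $i$th row of the result. Collecting these rows gives matrices $V^a$, not necessarily symmetric, that vanish on $\mathcal I$ and satisfy
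$$(\mathcal A_wV^a)_i=e_a\quad\text{for all }i,\qquad\|V^a\|_{\max}\le\gamma\sqrt\nu .$$

*The nonsymmetric case.* Add the $V^a$ to $\mathcal F$, and let $F_{ij}=\sum_ar_i^aV^a_{ij}$. Then
$$(\mathcal A_\omega F-r)_i=\sum_ar_i^a\big((\mathcal A_\omega-\mathcal A_w)V^a\big)_i .$$
Since $\sum_a|r_i^a|\le\sqrt\nu\|r\|_\infty$, (9) follows from (8).

*The symmetric case.* Correcting a row now disturbs the corresponding column, and we must cancel this effect. Put $W^a_{ij}=V^a_{ij}-\xi^a_j$. Then $\mathcal A_wW^a=0$ and $\|W^a\|_{\max}\le2\gamma\sqrt\nu$. For each index $k$ and coordinate $a$, consider the symmetric matrix
$$E^{ka}_{ij}=W^a_{ki}\,\xi_k^T\xi_j+W^a_{kj}\,\xi_k^T\xi_i .$$
By (2) and $\mathcal A_wW^a=0$, we have $(\mathcal A_wE^{ka})_i=W^a_{ki}\xi_k$ and $\|E^{ka}\|_{\max}\le4\gamma\nu^{3/2}$. So (R2) gives $F^{ka}\in\mathbb M_0$ with
$$(\mathcal A_wF^{ka})_i=W^a_{ki}\xi_k,\qquad\|F^{ka}\|_{\max}\le4\gamma^2\nu^{3/2}. \tag{10}$$
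Add the $W^a$ and the $F^{ka}$ to $\mathcal F$. None of them depends on $\omega$ or $r$.

Given $r$, take $u$ and $G$ from Lemma 3.4, and define
$$F_{ij}=\sum_a\big(u_i^aV^a_{ij}+u_j^aV^a_{ji}\big)-\sum_{k,a}\omega_ku_k^aF^{ka}_{ij}.$$
Then $F\in\mathbb M_0$. The first sum equals $G_{ij}+\sum_a(u_i^aW^a_{ij}+u_j^aW^a_{ji})$. Using $\mathcal A_\omega G=r$, $\mathcal A_wW^a=0$ and (10), we obtain
$$(\mathcal A_\omega F-r)_i=\sum_au_i^a\big((\mathcal A_\omega-\mathcal A_w)W^a\big)_i-\sum_{k,a}\omega_ku_k^a\big((\mathcal A_\omega-\mathcal A_w)F^{ka}\big)_i .$$
By (4) and $p=\nu/3$,
$$\sum_a|u_i^a|\le3\nu\|r\|_\infty,\qquad\sum_{k,a}\omega_k|u_k^a|\le5\sqrt\nu\,\|r\|_\infty .$$
Hence both $\|F\|_{\max}$ and $\|\mathcal A_\omega F-r\|_\infty/(\varepsilon\sqrt\nu)$ are at most
$$(6\gamma\nu^{3/2}+20\gamma^2\nu^2)\|r\|_\infty\le25\gamma^2\nu^2\|r\|_\infty .$$
This is (9), and the claim is proved.

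The family $b-\mathcal A_\omega\hat Z$ is $\omega$-balanced. By (8), its norm is at most $\varepsilon\sqrt\nu\kappa\mu=\mu/(2\Theta)$. The claim therefore gives $Y\in\mathbb M_0$ with $\mathcal A_\omega Y=b$ and all free entries in $[\mu/2,(\kappa+\frac12)\mu]$. It also gives $F\in\mathbb M_0$ with $\mathcal A_\omega F=b/\sigma$ and $\|F\|_{\max}\le\Theta$. Moreover, $\sigma\le\kappa\mu$, by Bessel's inequality applied to $b=\mathcal A_w\hat Z$.

Restrict the pair
$$\Big(\frac Y\mu+\frac F{4\Theta},\ \ \frac\sigma\mu+\frac1{4\Theta}\Big)$$
to the free positions in $S\times S$. The resulting vector belongs to $\mathcal L(\omega)$, and all its entries lie in $[1/(4\Theta),\kappa+1]$. $\square$

**Lemma 3.11** *Let $0<\varepsilon\le1$ and $0<\delta<1$, and fix a family $\mathcal F$ of at most $1+p+np$ matrices. Suppose that*
$$6\varepsilon^{-2}\log(12n^5/\delta)\le m\le n .$$
*Then, with probability at least $1-\delta$, every group in Step 2 of Algorithm 3.7 has at most $4m$ copies, and every $\zeta^g$ is $\varepsilon$-accurate for $\mathcal F$.*

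**Proof:** We use the matrix Bernstein inequality [17, Theorem 1.6]. Let $Q_c$ be independent centered $d_1$-by-$d_2$ matrices with $\|Q_c\|\le R$ and $\sum_c\mathbb E\|Q_c\|^2\le v$. Then
$$\Pr\Big(\Big\|\sum_cQ_c\Big\|\ge\varepsilon\Big)\le(d_1+d_2)\exp\Big(-\frac{\varepsilon^2/2}{v+R\varepsilon/3}\Big).$$

Fix a group $g$ and matrices $U_1,\dots,U_n$ of a common size, at most $p$-by-$p$, with $\|U_j\|\le1$. For a copy $c$, let $j(c)$ be its index, $w'_c\le1/n$ its weight, and $\chi_c$ the indicator that it belongs to group $g$. Then
$$\sum_j(\zeta^g_j-w_j)U_j=\sum_c(q\chi_c-1)w'_cU_{j(c)} .$$
We may take $R=v=2/m$, since $q/n\le2/m$. The norm of this sum therefore exceeds $\varepsilon$ with probability at most $2p\exp(-m\varepsilon^2/6)$.

Apply this with $U_j=1$, with $U_j=\xi_j\xi_j^T/\nu$, and with $U_j=F_{ij}\xi_j/(\sqrt\nu\|F\|_{\max})$ for every row $i$ of every nonzero $F\in\mathcal F$. The number of copies in group $g$ has mean and variance at most $2m$. By the scalar Bernstein inequality, it exceeds $4m$ with probability at most $\exp(-3m/4)$.

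There are at most $6n^3$ events for each group and at most $n$ groups. The total failure probability is at most $12n^5\exp(-m\varepsilon^2/6)\le\delta$. $\square$

We can now prove the main result. Iterations on the blocks of one level are independent, and we count them as performed in parallel. The operation count includes the work on all blocks.

**Theorem 3.12** *Let (1) be $(\kappa,\gamma)$-regular, and let $0<\delta<1$. With probability at least $1-\delta$, Algorithm 3.7 returns an exact solution $Z$ with $O(nh_*)$ nonzero entries after*
$$O(h_*\log h_*)\ \text{ parallel Newton iterations}\qquad\text{and}\qquad O(np^3h_*^3\log h_*)\ \text{ operations},$$
*where*
$$h_*=O\big(\kappa^2\log(n/\delta)\big)\times\begin{cases}p^3\gamma^2&\text{in the nonsymmetric case},\\p^5&\text{in the symmetric case with }\mathcal I=\emptyset,\\p^7\gamma^4&\text{in the symmetric case with }\mathcal I\neq\emptyset.\end{cases}$$
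*All implied constants are absolute.*

**Proof:** Take $\varepsilon$ and $\mathcal F$ from Lemma 3.10, and put
$$m_*=6\varepsilon^{-2}\log(12n^5/\delta)=24\kappa^2\nu\Theta^2\log(12n^5/\delta).$$
Note that $m_*\ge8\kappa\Theta$. Let $h_*$ be the value of $h$ corresponding to $m=2m_*$. It has the stated order.

Suppose that the algorithm reaches the level $m\in[m_*,2m_*)$ with $h<n$. By Lemma 3.11, with probability at least $1-\delta$, no group is too large and all $\zeta^g$ are $\varepsilon$-accurate. Each $\omega^\ell$ is a convex combination of them, so it is $\varepsilon$-accurate too. Moreover, $b$ is $\omega^\ell$-balanced. By Lemma 3.10 and Proposition 3.8(c), with $H=8\kappa\Theta\le m$, every block is solved within the limit of Step 4. Thus, with probability at least $1-\delta$, the algorithm stops at a level with $h\le h_*$.

A level with $h<n$ uses $O(h\log h)$ parallel iterations on at most $48n/h$ blocks. These cost $O(np^3h^3\log h)$ operations. Summing over the geometrically increasing values of $h$ gives the stated bounds. The remaining work consists of Lemma 3.1, the formation of the blocks, and the assembly (3). It takes
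$$O\big(np^2\log\log(4n)+np^2\log h_*+np^6\log n+nh_*\big)$$
operations, which is within the same bound. The matrix (3) has at most $48nh$ nonzero entries.

Finally, suppose that the algorithm reaches a level with $n\le h\le h_*$. Lemma 3.10 applies to $\omega=w$. The last call therefore takes $O(n\log h_*)$ iterations of cost $O(p^3n^3)$ each. Since $n\le h_*$, the bounds hold again. $\square$

## 4 Extensions

In this section we remove the regularity assumption at the price of a backward error. We then examine the dependence on $\kappa$.

### 4.1 The Case of Arbitrary Solvable Instances

Given a tolerance $\eta>0$, put $\eta'=\eta/(10\nu\sqrt p)$. Modify Algorithm 3.7 as follows. In both cases use $h=4m$, $\omega^g=\zeta^g$ and $c_g=1/q$. Replace $\mathcal L(\omega)$ by the space of vectors $(y,f^+,f^-,\tau)$, with $f_i^\pm\in\mathbb R^p$, such that
$$(\mathcal A_\omega Y)_i-\tau b_i/\eta'=\tfrac12(f_i^+-f_i^-),\qquad f_i^++f_i^-=2\tau e\qquad(i\in S). \tag{11}$$
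A nonnegative element with $\tau>0$ contributes the block $\eta'Y/\tau$ to (3).

**Theorem 4.1** *Suppose that (1) has a solution $\hat Z$. The modified algorithm returns $Z\in\mathbb M_0$, $Z\ge0$, such that $A=L+Z$ satisfies*
$$(A+E)X=X\Lambda\qquad\text{for some }E\in\mathbb M\text{ with }\|E\|_{\max}\le\eta .$$
*With probability at least $1-\delta$, the bounds of Theorem 3.12 on sparsity, iterations and operations hold with*
$$h_*=O\big(p^5(1+\|\hat Z\|_{\max}/\eta)^2\log(n/\delta)\big).$$

**Proof:** By (11), every block residual has entries in $[-\eta',\eta']$. By Lemma 3.2, the family $r=b-\mathcal A_wZ$ satisfies $\|r\|_\infty\le\sqrt p\,\eta'$. It is $w$-balanced, so Lemma 3.4 with $\omega=w$ provides $E$.

Put $\rho=1+\|\hat Z\|_{\max}/\eta'$, $\varepsilon=1/(4\nu\rho)$ and $\mathcal F=\{\hat Z\}$. Let $\omega$ be $\varepsilon$-accurate, and let $J$ be the zero-one matrix of free positions. Take $Y=\hat Z/\eta'+J/8$ and $\tau=1$.

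Since $\|\mathcal A_\omega J\|_\infty\le\|M_\omega\|^{1/2}(e^T\omega)^{1/2}\le\sqrt3$, the left side of the first equation in (11) has norm at most $1/4+\sqrt3/8<1/2$. The corresponding $f_i^\pm$ therefore have entries in $[1/2,3/2]$. So the space (11) contains a positive vector with ratio at most $12\rho$. This applies in particular to $\omega=w$, so the algorithm always returns a matrix.

A block now has at most $2ph$ equations and $N\le h^2+2ph+1$, and one iteration still costs $O(p^3h^3)$ operations. The count in the proof of Theorem 3.12 applies with $m_*=96\nu^2\rho^2\log(12n^5/\delta)\ge12\rho$. $\square$

### 4.2 The Dependence on $\kappa$

Consider the following problem. Given $u_1,\dots,u_k,v_1,\dots,v_k\in\{0,1\}^d$, decide whether every $u_i$ is orthogonal to some $v_j$. This is the complement of the hitting set existence problem. Abboud, Vassilevska Williams and Wang [1] conjectured that there is no $\epsilon>0$ for which it can be solved in $O(k^{2-\epsilon})$ time whenever $d=O(\log k)$.

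**Proposition 4.2** *Suppose that an algorithm solves all $(\kappa,1)$-regular nonsymmetric instances with $L=0$ and $\mathcal I=\emptyset$ in time $O(n^{a_1}\kappa^{a_2}p^{a_3})$, where $a_1\ge1$ and $a_2,a_3\ge0$. Then the problem above can be decided, in the same model, in time $k^{a_1+a_2}\,\mathrm{poly}(d)$.*

**Proof:** Let $\mathcal G$ list the row vectors $(1,v_j)$ and $(0,e_a)$ in $\mathbb R^{d+1}$. Let $X$ have the rows $(g,0)$ and $(0,g)$ for $g\in\mathcal G$, and the rows $(0,g_i')$ with $g_i'=(1,e-u_i)$. Then $n=3k+2d$, $p=2d+2$, and $X$ has full column rank. Put
$$\Lambda_0=\begin{bmatrix}I&0\\I&0\end{bmatrix},\qquad\eta=\frac1{np^2},\qquad\Lambda=\Lambda_0+\eta\,e\,(e^TX).$$
The matrix $\Lambda_0$ is idempotent and $\Lambda_0e=e$. So $\Lambda$ is a rank-one perturbation of Brauer type, and it is diagonalizable with eigenvalues $0$, $1$ and $1+\eta e^TXe$. After a change of basis, $(X,\Lambda)$ is thus a list of real eigenpairs.

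Suppose that every $u_i$ is orthogonal to some $v_j$. Then every row of $X\Lambda_0$ is a sum of distinct rows of $X$. Hence $X\Lambda_0=A_0X$ for a zero-one matrix $A_0$. The matrix $A_0+\eta(Xe)e^T$ is a solution with entries in $[\eta,2]$, so the instance is $(2np^2,1)$-regular.

Conversely, let $A\ge0$ be a solution. The first $d+1$ equations for the row $(0,g_i')$ give coefficients $\alpha_j\ge0$ with
$$\sum_j\alpha_j\ge1,\qquad\sum_j\alpha_jv_j\le e-u_i+\eta n(d+1)e .$$
Therefore $\sum_j\alpha_ju_i^Tv_j\le\eta nd(d+1)<1$, and some $v_j$ is orthogonal to $u_i$.

It suffices to run the algorithm for the time allowed by $\kappa=2np^2$ and to verify its output. $\square$

If that conjecture holds in our model, no bound that is nearly linear in $n$ and polynomial in $p$ can depend only polylogarithmically on $\kappa$.

## 5 Concluding Remarks

Theorem 3.9 gives a convergence statement for the NIEP without the nonsingularity assumption of [4]. Theorems 3.12 and 4.1 add cost bounds that are nearly linear in $n$ when the other parameters are fixed.

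These results concern a different algorithm from that of [4]. For unsolvable data, it returns a certificate rather than a least-squares fit. The nearly linear bound for exact solutions requires regularity, and it is subquadratic only when $p$, $\kappa$ and $\gamma$ are bounded by a small power of $n$. The returned matrix may be reducible, and its remaining eigenvalues are not controlled. We have not optimized the exponents, analyzed rounding errors, or carried out numerical tests.
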